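# Exact Convergence Rates for Online Learning of Decision Trees with Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

TSDT and Fast-TSDT are Monte Carlo Tree Search algorithms that learn a Decision Tree from a data stream. Chaouki, Read and Bifet (2024) proved that they converge almost surely to the optimal tree, and left PAC bounds and rates of convergence open. We provide both, for both algorithms. First, we prove a distribution-free PAC bound. Second, we show that almost surely the value estimates converge at a nearly parametric rate and the regret is logarithmic or nearly so. Third, we determine how fast the probability of failure decays on every noisy instance whose optimal trees are non-trivial. The probability that the proposed tree is wrong more than $t$ times is $\exp(-\Theta(\sqrt{\log^{(h)}t}))$, where $\log^{(h)}$ is the $h$-fold iterated logarithm and $h$ is an explicit combinatorial parameter of the instance. The same rate governs the expected regret per iteration.

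## 1 INTRODUCTION

A Decision Tree (DT) is easy to interpret as long as it is small. Greedy methods, including VFDT for data streams (Domingos and Hulten, 2000), can return DTs far larger than necessary. Chaouki et al. (2024) addressed this in the online setting by searching the space of DTs with Thompson Sampling. Their main theorem states that, under TSDT and Fast-TSDT, the posterior at every node of the search concentrates almost surely on the optimal value, and the policy on the optimal action.

That theorem does not say how many samples are needed. Its authors ask for PAC bounds or rates, and identify the obstacle: estimates at the bottom of the search must be carried up to the root.

In this work, we answer their question with three results.

- **A PAC bound** (Theorem 1). It holds for all nodes at once, does not depend on the data distribution, and implies the original theorem.
- **Almost sure rates** (Theorem 2). After $n$ visits of a node, its error is at most $n^{-1/2+o(1)}$, pointwise for Fast-TSDT and in quadratic time average for TSDT. The regret is $O(\log t)$ and at most $(\log t)^{1+o(1)}$ respectively.
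- **The exact failure rate** (Theorem 3). We define the *hiding depth* $h$ of an instance and prove upper and lower bounds of the form $\exp(-\Theta(\sqrt{\log^{(h)}t}))$.

Almost every run is therefore eventually efficient, but the wait has an extremely heavy tail. In particular, neither algorithm admits a PAC bound that is polynomial in the inverse of the failure probability.

## 2 RELATED WORK

The closest work is Chaouki et al. (2024); see also the thesis of Chaouki (2024). Besides the convergence theorem, that paper gives a tail bound on visit counts one level above the terminal states. To our knowledge, no rate of convergence was known for TSDT or Fast-TSDT.

Tesauro et al. (2010) used the Gaussian approximation of Clark (1961) in tree search and proved consistency. Bai et al. (2013) used Thompson Sampling at each node. The rates we know of concern other algorithms. Dam et al. (2023) state polynomial rates for Thompson Sampling with power-mean backups, under a Gaussian assumption on the payoffs. Greshler et al. (2024) bound the Bayesian regret of Thompson Sampling over whole branches, and Shah et al. (2019) analyse polynomial confidence bonuses. Theorem 3 shows that polynomial failure rates do not extend to TSDT.

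Several of our ideas have precedents. Towers of exponentials appear in the lower bounds for UCT on a deterministic chain, due to Coquelin and Munos (2007) and corrected by Orseau and Munos (2024). Our second example in Section 5 imitates that chain. Fan and Glynn (2021, 2022) contrast almost sure and tail behaviour in bandits, and our lower bound builds on their change of measure, which makes the optimal arm look poor. Harm from overconfident posteriors is documented by Honda and Takemura (2014) and Phan et al. (2019). Charging bad posterior draws to the selections of another arm, as in Lemma 8, follows Agrawal and Goyal (2013). Our contributions are the identification of the height of the tower on each instance, with matching bounds, and a quantitative analysis of nested Clark approximations.

## 3 PROBLEM FORMULATION

A stream supplies i.i.d. copies of $(X,Y)$. The input $X$ has $q\ge1$ categorical attributes, and $Y\in\{1,\dots,K\}$. A DT uses each attribute at most once per branch. Write $\mathcal S(T)$ for its number of splits, and $D$ for the largest possible number of splits. For a leaf $l$ of $T$, put $P(l,y)=\mathbb P[X\in l,Y=y]$. The accuracy and the regularised objective are

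$$\mathcal H(T)=\sum_l\max_yP(l,y)>0,\qquad \mathcal H_r(T)=\mathcal H(T)-\lambda\mathcal S(T),$$

with $\lambda\ge0$. A split never decreases $\mathcal H$. We denote by $\rho$ the Bayes error, the smallest error probability of any classifier.

### 3.1 The Search Tree

The root $R$ of the Search Tree is the DT with one leaf. The children $\mathrm{Ch}(T)$ of an internal Search Node $T$ are its terminal copy $\overline T$ and the DTs obtained by one more split. Different sequences of splits give different Search Nodes. The terminal copies are the Search Leaves, and they form a set $\mathcal Z$.

We write $u,v$ for Search Nodes, $z$ for Search Leaves, and $w$ for the largest number of children. A node counts as lying below itself.

### 3.2 Values

Put $V_z=\mathcal H_r(z)$ and $V_v=\max_{u\in\mathrm{Ch}(v)}V_u$. In the notation of Chaouki et al. (2024), $V_v=\mathcal V^{\pi^*}(v)-\lambda\mathcal S(v)$. We shift the posterior means by the same amount. This leaves all errors unchanged and includes the split penalty in every comparison between children.

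A child $u$ of $v$ is optimal if $V_u=V_v$, and $\mathcal Z^*=\{z:V_z=V_R\}$. We allow ties throughout. They occur whenever two splits of an optimal DT can be made in either order.

## 4 CONVERGENCE RATES OF TSDT

We first recall the algorithms. As in the proofs of Chaouki et al. (2024), a Search Leaf learns, once initialised, from the samples observed when it is selected. We call these its *own* samples.

### 4.1 The posterior of a Search Leaf

Let $z=\overline T$. Each leaf $l$ of $T$ predicts the class of an incoming sample by a majority vote over the earlier ones. Let $\alpha_l-1$ and $\beta_l-1$ count its correct and incorrect predictions, and put $\nu_l=\alpha_l+\beta_l$. The posterior of $z$ is Normal, with

$$\mu_z=\sum_l\hat p(l)\frac{\alpha_l}{\nu_l}-\lambda\mathcal S(z),\qquad \sigma_z^2=\sum_l\hat p(l)^2\frac{\alpha_l\beta_l}{\nu_l^2(\nu_l+1)}.$$

Here $\hat p(l)$ is the chain-rule estimator. It is the product, along the branch of $l$, of the sample count of each node divided by the total count of that node and its siblings. A group of siblings with no samples gets uniform weights.

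At its creation, $z$ inherits counts from the first simulations of its ancestors. We only use that these counts are bounded by a constant $m_0$. With $m$ samples per iteration, one can take $m_0=mD$.

### 4.2 The posterior of an internal Search Node

An unexpanded node $v$ carries the posterior of $\overline v$. For an expanded node:

- **Fast-TSDT** copies the posterior of a child of largest mean.
- **TSDT** merges the posteriors of the children two at a time, in a fixed order. A merge returns the Normal law with the mean and variance of the maximum of two independent Normal variables (Clark, 1961).

### 4.3 The Algorithm

Iteration $t$ starts at $R$. At an expanded node $v$, it draws independent $\theta_u\sim\mathcal N(\mu_u,\sigma_u^2)$ for the children and moves to the largest. The probability of moving to $u$ is denoted $\pi(u|v)$. At an unexpanded node $v$, it moves to $\overline v$.

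The Search Leaf $Z_t$ so reached receives $m$ new samples. If its parent is unexpanded, the children of that parent and their terminal copies are created. The posteriors along the path are then recomputed.

If stopped after iteration $t$, the algorithm returns the end $\widehat Z_t$ of the *greedy path*, which follows children of largest mean. All ties are broken by a fixed rule. Let $N_v(t)$ be the number of visits of $v$ in the first $t$ iterations, and define

$$\mathrm{Reg}_t=\sum_{s\le t}(V_R-V_{Z_s}),\qquad \mathrm{Err}=\#\{t\ge1:\widehat Z_t\notin\mathcal Z^*\}.$$

### 4.4 Finite-time and almost sure guarantees

We write $\exp^{(j)}$ and $\log^{(j)}$ for $j$-fold iterates. All proofs are in Appendix C.

**Theorem 1.** *There is a constant $C$, independent of the law of $(X,Y)$, such that both algorithms satisfy the following for all $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, at every time*

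$$t\ge\exp^{(D)}\Big(C\epsilon^{-4}\log^2\frac1{\epsilon\delta}\Big),$$

*every Search Node has $|\mu_v-V_v|\le\epsilon$ and $\sigma_v\le\epsilon$, and every internal Search Node has*

$$\sum_{u\in\mathrm{Ch}(v):\,V_u<V_v-\epsilon}\pi(u|v)\le\epsilon.$$

Letting $\delta$ and then $\epsilon$ tend to $0$ recovers the theorem of Chaouki et al. (2024), with the set of optimal children in place of a single optimal action. The height $D$ cannot be lowered (Section 5). In the long run, however, the algorithms do much better.

**Theorem 2.** *Let $v$ be an internal Search Node. Let $\mu_v[n],\sigma_v[n]$ be its parameters after $n$ visits, and let $G_v(n)$ count those visits that moved to a suboptimal child. The following hold almost surely as $n\to\infty$.*

*(i) For Fast-TSDT, with a constant $C$ depending on the instance,*

$$|\mu_v[n]-V_v|+\sigma_v[n]=O\Big(\frac{(\log n)^C}{\sqrt n}\Big),\qquad G_v(n)+\mathrm{Reg}_n=O(\log n).$$

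*(ii) For TSDT,*

$$\frac1n\sum_{k<n}\Big((\mu_v[k]-V_v)^2+\sigma_v[k]^2\Big)\le n^{-1+o(1)},\qquad G_v(n)+\mathrm{Reg}_n\le(\log n)^{1+o(1)}.$$

### 4.5 The hiding depth

For $A\subseteq\mathcal Z$, let $W^A$ be the values obtained by setting the accuracy of every Search Leaf in $A$ to zero:

$$W^A_z=\begin{cases}-\lambda\mathcal S(z)&z\in A,\\ V_z&z\notin A,\end{cases}\qquad W^A_v=\max_{u\in\mathrm{Ch}(v)}W^A_u.$$

An edge $v\to u$ is a *drop* of $W^A$ if $W^A_u<W^A_v$. Let $d^A(v)$ count the drops between $R$ and $v$. The **hiding depth** is

$$h=\max_{A\supseteq\mathcal Z^*}\ \min_{z\in A}\ d^A(z).$$

If some optimal DT has $s$ splits, then $h\le s+1$, the length of a path to it. If the one-leaf DT is not optimal, the choice $A=\mathcal Z^*$ shows that $h\ge1$.

**Theorem 3.** *Suppose that $\lambda>0$, that $\rho>0$, and that the one-leaf DT is not optimal. Put $r_t=\sqrt{\log^{(h)}t}$. For both algorithms there are constants $c,C>0$, depending on the instance, and a summable sequence $\zeta_t\ge0$, such that for all large $t$,*

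$$e^{-Cr_t}\le\mathbb P[\mathrm{Err}>t]\le e^{-cr_t},\qquad te^{-Cr_t}\le\mathbb E[\mathrm{Reg}_t]\le te^{-cr_t},$$

$$e^{-Cr_t}\le\mathbb P[\widehat Z_t\notin\mathcal Z^*]\le e^{-cr_t}+\zeta_t.$$

*The upper bounds also hold when $\lambda=0$ or $\rho=0$.*

Since $\zeta_t$ is summable, it exceeds $e^{-cr_t}$ for only $n^{o(1)}$ of the times $t\le n$. At all other times the last two bounds match as well.

The rate has a simple interpretation. A Search Leaf misclassifies all the samples of its first $k$ visits with probability at least $\rho^{mk}$. Its posterior variance is then of order $k^{-2}$, so its parent needs $e^{\Theta(k^2)}$ visits to try it again. This accounts for the square root. Each further drop above it adds one exponential.

## 5 EXAMPLES

**Noisy parity.** Let $X$ be uniform on $\{0,1\}^q$. Let $Y$ be the parity of $j$ attributes, flipped with probability $\rho\in(0,1/2)$, and assume $0<(2^j-1)\lambda<1/2-\rho$. A DT with fewer than $j$ splits has accuracy $1/2$ and is not optimal.

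Take $A=\{z:\mathcal S(z)\ge j\}$. A node with $i<j$ splits has $W^A=1/2-\lambda i$, and a node with $j$ splits has $W^A=-\lambda j$. Hence $h\ge j$. The case $j=2$ is a noisy version of the synthetic experiment of Chaouki et al. (2024). Its failure probability is at least $\exp(-C\sqrt{\log\log t})$.

**The value $h=s+1$ is attained.** Take $s+1$ binary attributes and three classes. The input is supported on $0$ and the unit vectors $e_1,\dots,e_s$, with the following weights.

| Input | Class 1 | Class 2 | Class 3 |
|---|---|---|---|
| each $e_i$ | $2s+1$ | $s+1$ | $0$ |
| $0$ | $0$ | $s^2$ | $s^2+s+1$ |

Divide by the total $\Omega=5s^2+3s+1$, and set $\lambda=(s+1)/\Omega$. Call a split useful if it separates some $e_i$ from $0$. Class 2 is a majority class in the leaf containing $0$ as long as that leaf contains some $e_i$. So each of the first $s-1$ useful splits gains accuracy $s/\Omega$, the last gains $(2s+1)/\Omega$, and other splits gain nothing.

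For a DT with $j$ useful splits and $i$ others, $\Omega(\mathcal H_r(T)-\mathcal H(R))$ equals $-j-(s+1)i$ if $j<s$, and $1-(s+1)i$ if $j=s$. The optimal DTs have $j=s$ and $i=0$. With $A=\mathcal Z^*$, the values of $W^A$ on a path to $A$ are $\mathcal H(R)-j/\Omega>0$ for $j=0,\dots,s$, followed by $-\lambda s$. Hence $h=s+1$.

**The height in Theorem 1 is optimal.** Let $Y$ be independent of $X$, and let $\lambda>0$. Every split is then a suboptimal move. By Theorem 2, a Search Leaf with $D$ splits almost surely has $N_z(t)\le(\log^{(D)}t)^3$ for large $t$. By Lemma 5(a), $\sigma_z\le\epsilon$ requires $N_z\ge c/\epsilon-1$. So $\exp^{(D-1)}(\mathrm{poly}(1/\epsilon))$ iterations do not suffice.

## 6 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

We have strengthened the convergence theorem for TSDT and Fast-TSDT to a PAC bound, almost sure rates, and a failure rate that is sharp up to the constant in the exponent.

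Our constants depend on the size of the Search Tree, and the lower bounds concern rare runs, so they do not contradict good performance on benchmarks. We have not removed the term $\zeta_t$ from the fixed-time bound in Theorem 3. The implementation of Chaouki et al. (2024) also pools statistics between Search Nodes and raises variances to a power $\gamma<1$. Like their proofs, ours do not cover these two features. Determining their effect on the rate is a natural next step.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal Z,\ \mathcal Z^*$ | Search Leaves, optimal Search Leaves |
| $D,\ w$ | Largest number of splits, largest number of children |
| $V_v,\ W^A_v$ | True value, value when the accuracies in $A$ are set to zero |
| $N_v$ | Current number of visits of $v$ |
| $L\ge1$ | Confidence parameter |
| $\Lambda_k$ | $L+\log\log(k+3)$ |
| $\Delta$ | Smallest positive difference within $\{V_z\}_z\cup\{-\lambda\mathcal S(z)\}_z$ |
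| $B_v(x)$ | Number of visits of $v$, over the whole run, that begin with $\sigma_v^2\ge1/x$ |

The positive constants $c,C$ may change from line to line. They may depend on the instance, but never on the run, the time, $L$ or $x$. A constant is *structural* if it does not depend on the law of $(X,Y)$. A subscript $\epsilon$ indicates an additional dependence on $\epsilon$.

## B TSDT's Backpropagation details

We use two standard facts about a standard Gaussian vector $\xi$ and a Lipschitz function $f$. The first is integration by parts, $\mathrm{Cov}(f(\xi),\xi_1)=\mathbb E[\partial_1f(\xi)]$. The second is the Poincaré inequality, $\mathrm{Var}f(\xi)\le\mathbb E|\nabla f(\xi)|^2$ (Boucheron et al., 2013, Chapter 3).

**Lemma 4.** *Let $\theta_i\sim\mathcal N(\mu_i,\sigma_i^2)$, $i=1,2$, be independent, with $\mu_1\ge\mu_2$ and $0<\sigma_i\le1$. Let $\mu,\sigma^2$ be the mean and variance of their maximum, and let $p=\mathbb P[\theta_2>\theta_1]$.*

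*(a) We have $\mu_1\le\mu\le\mu_1+2\sigma$, $\ \sigma_1\le2\sigma$, and $\sigma^2\le(1-p)\sigma_1^2+p\sigma_2^2$.*

*(b) For $b\in\mathbb R$, put $J=\log\sigma^{-2}+(b-\mu)_+^2/(2\sigma^2)$, and define $J_i$ likewise from $\mu_i,\sigma_i$. For every $\epsilon\in(0,1]$,*

$$\min(J_1,J_2)\le(1+\epsilon)J+C_\epsilon.$$

*Proof of Lemma 4.* (a) Clearly $\mu\ge\mu_1$. The maximum is at most $\mu_1$ with probability at least $1/4$, so $\sigma^2\ge(\mu-\mu_1)^2/4$. Its covariance with $\theta_1$ is $(1-p)\sigma_1^2\ge\sigma_1^2/2$, so Cauchy–Schwarz gives $\sigma\ge\sigma_1/2$. The last claim is the Poincaré inequality.

(b) Put $d=(b-\mu_1)_+$, $g=\mu_1-\mu_2$, $s^2=\sigma_1^2+\sigma_2^2$, and

$$J'=\log\sigma^{-2}+\frac{d^2}{2\sigma^2}.$$

By (a), $d\le(b-\mu)_++2\sigma$. Since $(x+y)^2\le(1+\epsilon)x^2+C_\epsilon y^2$, we get $J'\le(1+\epsilon)J+C_\epsilon$. After rescaling $\epsilon$, it suffices to prove $\min(J_1,J_2)\le(1+2\epsilon)J'+C_\epsilon$.

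If $\sigma^2\le(1+\epsilon)\sigma_1^2$, then $J_1\le(1+\epsilon)J'+\log2$.

Otherwise (a) gives $\sigma_1<\sigma\le\sigma_2$ and $p\sigma_2^2\ge\sigma^2-\sigma_1^2\ge\epsilon\sigma^2/2$. As $p\le e^{-g^2/(2s^2)}$,

$$\frac{g^2}{2s^2}\le\log\frac{2\sigma_2^2}{\epsilon\sigma^2}.\tag{1}$$

Note also that $(b-\mu_2)_+\le d+g$. Two cases remain.

If $\sigma^2\ge\epsilon\sigma_2^2$, then (1) gives $g\le C_\epsilon\sigma_2$. Hence $(d+g)/\sigma_2\le d/\sigma+C_\epsilon$, and $J_2\le(1+\epsilon)J'+C_\epsilon$.

If $\sigma^2<\epsilon\sigma_2^2$, then $\sigma^2+s^2\le(1+2\epsilon)\sigma_2^2$. By Cauchy–Schwarz, $(d+g)^2/(\sigma^2+s^2)\le d^2/\sigma^2+g^2/s^2$. With (1), this yields

$$J_2\le(1+2\epsilon)\Big(\log\sigma_2^{-2}+\frac{d^2}{2\sigma^2}+\frac{g^2}{2s^2}\Big)\le(1+2\epsilon)\Big(J'+\log\frac2\epsilon\Big).\qquad\square$$

## C Proofs

We start from the Search Leaves and work upwards. Two elementary tools are used throughout. First, a standard Normal variable $\xi$ satisfies, for $x\ge0$,

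$$c_\epsilon e^{-(1+\epsilon)x^2/2}\le\mathbb P[\xi>x]\le e^{-x^2/2}.$$

Second, let $\chi_s$ be adapted indicators with conditional probabilities $p_s$. With probability at least $1-e^{-L}$,

$$\sum_{s\le t}p_s\le2\sum_{s\le t}\chi_s+2L\quad\text{for all }t.\tag{2}$$

Indeed, $1-(1-e^{-1})p\le e^{-p/2}$, so $\exp\sum_{s\le t}(p_s/2-\chi_s)$ is a supermartingale, and Ville's maximal inequality applies.

**Lemma 5.** *Let $k$ denote the number of visits of a Search Leaf $z$. The constants in (a)–(c) are structural.*

*(a) We have $0\le\mu_z+\lambda\mathcal S(z)\le1$ and $c/(k+1)\le\sigma_z\le\min\{1,C/\sqrt{k+1}\}$.*

*(b) If all own samples of $z$ were misclassified, then $\sigma_z+|\mu_z+\lambda\mathcal S(z)|\le C/(k+1)$.*

*(c) On an event $\mathcal E_L$ of probability at least $1-e^{-L}$, we have $|\mu_z-V_z|\le C\sqrt{\Lambda_k/k}$ for all $z$ and all $k\ge1$.*

*(d) On $\mathcal E_L$, we have $|\mu_z-V_z|\le C\sigma_z\sqrt{\Lambda_k}$ for all $z$ and all $k\ge CL$.*

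*Proof of Lemma 5.* Among the $n=mk$ own samples, let $n_\eta$ fall in the DT node $\eta$, and let $a_l$ be correctly predicted in the leaf $l$.

If $\eta$ has parent $\psi$, its factor in the chain rule is $f=(n_\eta+i)/(n_\psi+i')$, with bounded inherited counts $i,i'$. So $|n_\psi f-n_\eta|=|i-i'f|\le C$, and the same bound is trivial if the denominator vanishes. Induction along the branch gives $|n\hat p(l)-n_l|\le C$. Also $|\nu_l-n_l|+|\alpha_l-a_l|\le C$. Therefore, for $k\ge1$,

$$\frac{\hat p(l)}{\nu_l}\le\frac Cn,\qquad\Big|\mu_z+\lambda\mathcal S(z)-\frac1n\sum_la_l\Big|\le\frac Cn.\tag{3}$$

The Beta variance of $l$ is at least $1/(3\nu_l^2)$, since $\alpha_l\beta_l\ge\nu_l-1$ and $\nu_l\ge2$. It is at most $\alpha_l/\nu_l^2\le1/\nu_l$. Together with (3) and $\sum_l\hat p(l)^2\ge c$, this proves (a). It also proves (b), where $\alpha_l\le C$.

The own samples $(X_i,Y_i)$, extended by fictitious ones if necessary, are i.i.d. and independent of the inherited counts. Let $\hat y_i(l)$ be the vote of $l$ before sample $i$. The finitely many processes

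$$\sum_{i\le n}\big(\mathbf 1\{X_i\in l,Y_i=y\}-P(l,y)\big),\qquad a_l-\sum_{i\le n}P(l,\hat y_i(l))$$

are martingales in $n$ with increments in $[-1,1]$. Apply the maximal Azuma inequality on each range $n\le2^j$, with failure probability $ce^{-L}/(j+1)^2$. On an event $\mathcal E_L$ of probability at least $1-e^{-L}$, all of them are bounded in absolute value by $b_n=C\sqrt{n\Lambda_n}$, for all $n$.

On this event, the definition of the vote gives, for $i\ge2$,

$$0\le\max_yP(l,y)-P(l,\hat y_i(l))\le\frac{2b_{i-1}+m_0}{i-1}.$$

Summing over $i$ yields $|a_l-n\max_yP(l,y)|\le Cb_n$. With (3), this proves (c).

For (d), suppose first that $\mathcal H(z)<1$. Some leaf $l$ has $0<\max_yP(l,y)<\mathbb P[X\in l]$. For $k\ge CL$, the estimates above give $\alpha_l,\beta_l\ge cn$ and $\hat p(l)\ge c$. So $\sigma_z^2\ge c/k$, and (c) applies.

If $\mathcal H(z)=1$, each leaf sees a single class and its vote errs at most $m_0+1$ times. Then (3) and (a) give $|\mu_z-V_z|\le C/k\le C\sigma_z$. $\square$

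**Lemma 6.** *At all times, the nodes already created satisfy the following, with structural constants.*

*(a) For internal $v$, with maxima over its created children,*

$$\max_u\mu_u\le\mu_v\le\max_u\mu_u+C\sigma_v,\qquad\sigma_v\le\max_u\sigma_u.$$

*(b) Below every $v$ there is a Search Leaf $z$ with $\sigma_z\le C\sigma_v$ and $0\le\mu_v-\mu_z\le C\sigma_v$. In particular, $|\mu_v|\le C$ and $c/(N_v+1)\le\sigma_v\le1$.*

*(c) At an expanded $v$, a child of largest mean has $\pi(u|v)\ge2^{-w}$, and every child has $\pi(u|v)\ge e^{-C(N_u+1)^2}$.*

*(d) At an expanded $v$, for every $\epsilon>0$, we have $\sigma_v^{2+2\epsilon}\le C_\epsilon\max_u\pi(u|v)\sigma_u^2$.*

*Proof of Lemma 6.* For TSDT, trace the merges backwards from $v$, always following the argument of larger mean. By Lemma 4(a), we reach a child $u$ with $\sigma_u\le C\sigma_v$ and $0\le\mu_v-\mu_u\le C\sigma_v$. The other inequalities in (a) follow from the same lemma. For Fast-TSDT, or an unexpanded node, take the copied child. Repeating the argument down the tree and using Lemma 5(a) proves (b).

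For every real $b$,

$$\pi(u|v)\ge\mathbb P[\theta_u>b]\prod_{u'\ne u}\mathbb P[\theta_{u'}\le b].\tag{4}$$

Take $b=\max_{u'}\mu_{u'}$. Each factor of the product is then at least $1/2$, and (c) follows from (b).

For Fast-TSDT, (d) follows from (c). For TSDT, use the same $b$ in Lemma 4(b). Since $\mu_v\ge b$, we have $J_v=\log\sigma_v^{-2}$. Tracing back at most $w-1$ merges and rescaling $\epsilon$, we find a child with $J_u\le(1+\epsilon)J_v+C_\epsilon$. By (4), $\pi(u|v)\sigma_u^2\ge c_\epsilon e^{-(1+\epsilon)J_u}$. Rescaling $\epsilon$ again gives (d). $\square$

*Proof of Theorem 1.* All constants here are structural. Apply (2) to the moves along each edge $v\to u$. By Lemma 6(c), with probability at least $1-Ce^{-L}$, at all times,

$$(N_v-1)e^{-C(N_u+1)^2}\le2N_u+2L.$$

Hence, for a constant $C_2$,

$$N_v\le\exp\big(C_2(N_u+L)^2\big).\tag{5}$$

If $u$ is an only child, then $N_u=N_v$. A path contains at most $D$ nodes with several children. Moreover, for fixed $j\ge1$ and $C$, there is $C'$ with

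$$C\big(\exp^{(j)}(y)\big)^2\le\exp^{(j)}(C'y)\quad\text{for all }y\ge1.\tag{6}$$

Iterating (5) therefore gives $t\le\exp^{(D)}(C(N_z(t)+L)^2)$ for every $z$. In particular, every node is almost surely visited infinitely often.

Take $L=\log(C/\delta)$ and $k=\lceil C\epsilon^{-2}\log(1/(\epsilon\delta))\rceil$, and work also on $\mathcal E_L$. After the time stated in the theorem, every Search Leaf has at least $k$ visits. By Lemmas 5(a,c) and 6(a), all nodes then have $\sigma_v^2\le C/k\le\epsilon^2$ and $|\mu_v-V_v|\le\epsilon/4$, provided the constant in $k$ is large enough.

The mean of a child with $V_u<V_v-\epsilon$ is then at least $\epsilon/2$ below that of an optimal child. Thus $\pi(u|v)\le e^{-c\epsilon^2k}\le\epsilon/w$. $\square$

The next two lemmas use nothing about the data except the bound $\sigma_z^2\le\min\{1,C/(N_z+1)\}$.

**Lemma 7.** *For $x\ge1$ and $\epsilon>0$, we have $\mathbb E[B_v(x)]\le C_\epsilon x^{1+\epsilon}$. Almost surely, as $x\to\infty$, we have $B_v(x)\le x^{1+o(1)}$, and $B_v(x)=O(x)$ for Fast-TSDT.*

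*Proof of Lemma 7.* A Search Leaf has $B_z(x)\le Cx$. We proceed by induction upwards. By Lemma 6(d), with $y=C_\epsilon x^{1+\epsilon}$, every visit of an internal node $v$ except the first satisfies

$$\mathbf 1\{\sigma_v^2\ge1/x\}\le y\sum_u\pi(u|v)\,\sigma_u^2\,\mathbf 1\{\sigma_u^2\ge1/y\}.$$

Sum over these visits and take expectations. We may replace $\pi(u|v)$ by the indicator of the move to $u$. Grouping the visits of $u$ according to $\sigma_u^2\in(2^{-j-1},2^{-j}]$ gives

$$\mathbb E[B_v(x)]\le1+y\sum_u\ \sum_{j\ge0:\,2^j\le y}2^{-j}\,\mathbb E[B_u(2^{j+1})]\le C_\epsilon y^{1+\epsilon}.$$

This proves the first claim, after rescaling $\epsilon$. Markov's inequality and Borel–Cantelli along $x=2^j$ give the second.

For Fast-TSDT, apply (2) with $L=x$ to the moves $v\to u$ made while $\sigma_u^2\ge1/x$. The copied child is chosen with probability at least $2^{-w}$. So, with probability at least $1-we^{-x}$,

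$$2^{-w}(B_v(x)-1)\le\sum_u\big(2B_u(x)+2x\big).$$

Borel–Cantelli over integers $x$ and induction finish the proof. $\square$

A move $v\to u$ from an expanded node is *$\epsilon$-exploratory* if $\mu_u<\max_{u'\in\mathrm{Ch}(v)}\mu_{u'}-\epsilon$.

**Lemma 8.** *Fix an edge $v\to u$ and $\epsilon\in(0,1]$. There is an integrable random variable $\Xi$ such that, for all $n\ge2$, the first $n$ visits of $v$ include at most $B_u(16\epsilon^{-2}\log n)+\Xi$ moves to $u$ that are $\epsilon$-exploratory.*

*Proof of Lemma 8.* At the $k$-th visit of $v$, $k\ge2$, let $u^*$ be the greedy child. Let $\Xi$ count the visits at which

$$\theta_u>\mu_u+2\sigma_u\sqrt{\log k}\qquad\text{or}\qquad\theta_{u^*}<\mu_{u^*}-\epsilon/2.$$

The first event has conditional probability at most $k^{-2}$. By Lemma 6(c), the second has conditional probability at most

$$e^{-\epsilon^2/(8\sigma_{u^*}^2)}\le C_\epsilon\sigma_{u^*}^4\le C_\epsilon2^w\sum_{u'}\pi(u'|v)\sigma_{u'}^4.$$

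Summing as in Lemma 7,

$$\mathbb E[\Xi]\le C+C_\epsilon\sum_{u'}\sum_{j\ge0}4^{-j}\,\mathbb E[B_{u'}(2^{j+1})]<\infty.$$

At a visit not counted by $\Xi$, an $\epsilon$-exploratory move to $u$ requires $2\sigma_u\sqrt{\log k}>\epsilon/2$. For $k\le n$, such a move is counted by $B_u(16\epsilon^{-2}\log n)$. $\square$

We now fix $k_0=\lceil C_0L\rceil$ and call a Search Leaf *mature* once it has $k_0$ visits. We choose $C_0\ge1$ so that, on $\mathcal E_L$, mature leaves satisfy Lemma 5(d) and $|\mu_z-V_z|\le\Delta/4$. Let $I_t$ be the set of immature Search Leaves after iteration $t$, including those not yet created. These sets decrease with $t$.

Let $\mathcal G_L$ be the event on which $\mathcal E_L$ and (5) hold, and on which (2) holds for each edge and each $I\subseteq\mathcal Z$, restricted to the iterations $s$ with $I_{s-1}=I$. Then $\mathbb P[\mathcal G_L]\ge1-Ce^{-L}$.

**Lemma 9.** *The following hold on $\mathcal G_L$.*

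*(a) At every time $t$, every created node satisfies*

$$|\mu_v-W^{I_t}_v|\le C\sigma_v\Big(L+\sqrt{\log\log(N_v+3)}\Big).$$

*(b) Fix $I$ and $t$. Let $n_u$ count the iterations $s\le t$ that visit $u$ and have $I_{s-1}=I$. If $u$ is below $v$ and the path between them has no drop of $W^I$, then*

$$n_u\ge e^{-CL^2}\big(\log(N_v(t)+3)\big)^{-C}n_v-CL.$$

*Proof of Lemma 9.* (a) Write $W=W^{I_t}$. We first show that $\mu_v\ge W_v-\Delta/4$. If $W_v$ is attained by a mature leaf, this follows from Lemma 6(a). Otherwise $W_v\le-\lambda\mathcal S(v)\le\mu_v$, by Lemma 5(a) applied to $\overline v$, or to $v$ if it is a Search Leaf.

Fix a small constant $c_0$. If $\sigma_v\ge c_0/L$, the claim holds because $|\mu_v-W_v|\le C$.

Otherwise take $z$ from Lemma 6(b). For $c_0$ small enough, Lemma 5(a) forces $z$ to be mature, and $\mu_v\le\mu_z+\Delta/4\le V_z+\Delta/2$. Thus $V_z\le W_v\le V_z+3\Delta/4$, so $W_v=V_z$ by the definition of $\Delta$. The claim now follows from Lemmas 5(d) and 6(b).

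(b) Let $u'\to u''$ be an edge of the path, and consider a counted iteration at which $u'$ is expanded. Use (4) with $b=W^I_{u'}$. The child $u''$ has $W^I_{u''}=b$, and its siblings have values at most $b$. By (a),

$$\pi(u''|u')\ge\kappa:=e^{-CL^2}\big(\log(N_v(t)+3)\big)^{-C}.$$

Then (2) gives $n_{u''}\ge\kappa(n_{u'}-1)/2-L$. Iterate over at most $D+1$ edges. $\square$

*Proof of Theorem 2.* By Theorem 1, all means converge almost surely. So every move to a suboptimal child is eventually $\Delta/2$-exploratory, and Lemmas 7 and 8 give the bounds on $G_v$. The regret bounds follow from $\mathrm{Reg}_n\le C\sum_vG_v(n)$.

Almost surely, $\mathcal G_L$ holds for some integer $L$, and $I_t=\emptyset$ for large $t$. Lemma 9(a) then gives

$$|\mu_v[n]-V_v|=O\big(\sigma_v[n]\sqrt{\log\log n}\big).\tag{7}$$

By Lemma 7,

$$\sum_{k<n}\sigma_v[k]^2\le1+\sum_{j\ge0:\,2^j\le n}2^{-j}B_v(2^{j+1})\le n^{o(1)}.$$

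Together with (7), this proves (ii).

For (i), apply Lemma 9(b) with $I=\emptyset$. For large $n$, every $z$ below $v$ with $V_z=V_v$ receives at least $n/(\log n)^C$ of the first $n$ visits of $v$. Under Fast-TSDT, $v$ carries the posterior of a Search Leaf of largest mean below it, which is eventually one of these. Lemma 5(a) and (7) conclude the proof. $\square$

The next lemma is the main step towards the upper bounds in Theorem 3. Put $\tau_0=|\mathcal Z|k_0$ and $\tau_j=\lceil\exp(C_1\tau_{j-1}^2)\rceil$, where $C_1$ is a large constant. By (6), $\tau_h\le\exp^{(h)}(CL^2)$.

**Lemma 10.** *On $\mathcal G_L$, suppose that $N_v(t)\ge\tau_j$ for some $j\ge1$. Then there is a possibly empty set $A$ of Search Leaves below $v$ such that $W^A_v\le W^{I_t}_v$, and every path from $v$ to $A$ has at least $j+1$ drops of $W^A$.*

*Proof of Lemma 10.* We use induction on $j$. Let $n=\tau_j$. The immature set takes at most $|\mathcal Z|+1$ values during the run. So some value $I$ is in force at the start of at least $n/(|\mathcal Z|+1)$ of the first $n$ visits of $v$. Let $t'\le t$ be the last such iteration. Then $I=I_{t'-1}\supseteq I_t$.

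Let $U$ be the set of nodes reached from $v$ without a drop of $W^I$. Apply Lemma 9(b) at time $t'$. Since $n\ge e^{C_1L^2}$, a large $C_1$ ensures

$$n_u\ge\sqrt n>k_0\quad\text{for all }u\in U.$$

A Search Leaf is visited at most $k_0$ times while immature. Hence $U\cap I=\emptyset$.

Let $u\to u'$ be an edge leaving $U$. By (5), and taking $C_1\ge18C_2$, we have $N_{u'}(t')+L\ge3\tau_{j-1}$. Therefore

$$N_{u'}(t'-1)\ge\tau_{j-1}.\tag{8}$$

We claim that there is a set $A'$ of Search Leaves below $u'$ such that $W^{A'}_{u'}<W^I_u$, and every path from $u'$ to $A'$ has at least $j$ drops of $W^{A'}$.

If $u'$ is a Search Leaf, (8) shows that it is mature, and $A'=\emptyset$ works. If $j\ge2$, the claim follows from the induction hypothesis at time $t'-1$, since $W^I_{u'}<W^I_u$.

It remains to treat $j=1$ with $u'$ internal. It suffices to find a Search Leaf $z'$ below $u'$ with

$$-\lambda\mathcal S(u')<V_{z'}<W^I_u,\tag{9}$$

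and to let $A'$ consist of all the other Search Leaves below $u'$.

By (8), some $z\notin I$ lies below $u'$, and it has $V_z\le W^I_{u'}<W^I_u$. Write the path to it as $u'=T_0\to\dots\to T_e\to\overline{T_e}=z$. Let $i$ be the last index with $\mathcal H_r(T_i)>-\lambda\mathcal S(u')$; the index $0$ has this property. Set $z'=\overline{T_i}$. If $i=e$, then (9) holds. If $i<e$, then, because a split does not decrease accuracy,

$$V_{z'}\le\mathcal H_r(T_{i+1})+\lambda\le-\lambda\mathcal S(u')+\lambda=-\lambda\mathcal S(u).$$

Finally, $W^I_u\ge W^I_{\overline u}\ge-\lambda\mathcal S(u)$, and equality throughout would place $\overline u$ in $U\cap I$. So (9) holds, and the claim is proved.

Let $A$ be the union of the sets $A'$ over all edges leaving $U$. Every node of $U$ has below it a Search Leaf in $U$, which belongs to neither $I$ nor $A$. Consequently $W^A=W^I_v$ throughout $U$, and all edges leaving $U$ are drops of $W^A$. Every path from $v$ to $A$ thus has at least $j+1$ drops, and $W^A_v=W^I_v\le W^{I_t}_v$. $\square$

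*Proof of Theorem 3, upper bounds.* Work on $\mathcal G_L$ at a time $s\ge\tau_h$. Suppose that $\mathcal Z^*\subseteq I_s$. Lemma 10 at the root gives a set $A$ with $W^A_R\le W^{I_s}_R<V_R$. Thus $A\supseteq\mathcal Z^*$, and $d^A\ge h+1$ on $A$. This contradicts the definition of $h$. So some optimal Search Leaf is mature, and Lemma 6(a) gives

$$\mu_R\ge V_R-\Delta/4\quad\text{at all times }s\ge\tau_h.\tag{10}$$

Fix a small constant $\epsilon$. Call a path from $R$ to a Search Leaf $z$ *irregular* if one of its nodes has $\sigma_v\ge\epsilon$, or if $\mu_z>V_z+\Delta/4$. By (10) and Lemma 6(a), a regular path without $\epsilon$-exploratory moves satisfies

$$V_z\ge\mu_R-C\epsilon-\Delta/4>V_R-\Delta.$$

Such a path therefore ends in $\mathcal Z^*$.

Lemma 5(c) with $L=ck$ shows that, after $k$ visits of $z$, the event $\mu_z>V_z+\Delta/4$ has probability at most $Ce^{-ck}$. So the expected number of iterations that follow an irregular path is at most

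$$\sum_v\mathbb E[B_v(\epsilon^{-2})]+|\mathcal Z|\sum_{k\ge0}Ce^{-ck}<\infty.$$

Let $\zeta_s$ be the probability that the greedy path after iteration $s$ is irregular. By Lemma 6(c), iteration $s+1$ follows that path with conditional probability at least $2^{-w(D+1)}$. Hence $\sum_s\zeta_s<\infty$.

For large $t$, choose $L=cr_t$ with $c$ so small that

$$\tau_h\le\exp^{(h)}\big(\tfrac12\log^{(h)}t\big)\le\sqrt t.$$

On $\mathcal G_L$, a wrong output after time $\sqrt t$ requires an irregular greedy path. A suboptimal simulation after that time requires an irregular path or an $\epsilon$-exploratory move. Using Markov's inequality and Lemmas 7 and 8, we obtain

$$\mathbb P[\widehat Z_t\notin\mathcal Z^*]\le Ce^{-L}+\zeta_t,\qquad\mathbb P[\mathrm{Err}>t]\le Ce^{-L}+\frac{\sum_s\zeta_s}{t-\sqrt t},$$

$$\mathbb E[\mathrm{Reg}_t]\le C\big(te^{-L}+\sqrt t+\log^2t\big).$$

Since $r_t=o(\log t)$, the upper bounds follow after decreasing $c$. $\square$

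*Proof of Theorem 3, lower bounds.* Let $A$ attain the maximum defining $h$. Let $F$ be the set of nodes $u$ with $d^A(u)=h$ whose parent has $d^A=h-1$. Every element of $A$, and hence every optimal Search Leaf, lies below a node of $F$. Put $N_F=\sum_{u\in F}N_u$.

We define a new law $\mathbb Q$ for the run by making two changes below $F$.

- At an internal node, the visits numbered $j^3$, $j\ge2$, go to the non-terminal children in cyclic order, if there are any. All other visits go to the terminal child.
- At a Search Leaf, each sample is drawn conditionally on being misclassified by the current votes. The votes define a classifier, so this event has probability at least $\rho$.

The posteriors are computed as before.

*Step 1: the posteriors below $F$.* We claim that, under $\mathbb Q$, a node $v$ below $F$ with $k$ visits satisfies

$$\sigma_v+|\mu_v+\lambda\mathcal S(v)|\le\frac C{k+1}.\tag{11}$$

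For Search Leaves this is Lemma 5(b). For an internal node we use induction, and by Lemma 6(b) we may assume that $k$ exceeds a large constant.

The terminal child has at least $k/2$ visits. So its standard deviation is at most $C/k$, and its mean lies in $[-\lambda\mathcal S(v),-\lambda\mathcal S(v)+C/k]$. Each other child has at least $ck^{1/3}$ visits, and hence

$$\sigma_u\le Ck^{-1/3},\qquad\mu_u\le-\lambda\mathcal S(v)-\lambda+Ck^{-1/3}.$$

As $\lambda>0$, the terminal child is the greedy one. This proves (11) for Fast-TSDT.

For TSDT, Lemma 4(a) shows that merges among non-terminal children preserve the last two bounds, up to constants. Consider a merge of such a group with the group containing $\overline v$. The means differ by at least $\lambda/2$, and both standard deviations are at most $Ck^{-1/3}$, so $p\le e^{-ck^{2/3}}$. By Lemma 4(a), the variance of the group containing $\overline v$ grows by at most $p$. Thus $\sigma_v\le C/k$, and Lemma 6(a) bounds the mean.

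*Step 2: the likelihood ratio.* Consider the first $k$ visits of an internal node below $F$. By Lemma 6(c), the $i$-th scheduled move to a given non-terminal child has conditional $\mathbb P$-probability at least $e^{-Ci^2}$. Since $i\le k^{1/3}$, the product over all such moves is at least $e^{-Ck}$.

Each scheduled move to the terminal child has probability at least $c$, by Lemma 6(c), because that child is greedy after a bounded number of visits. Each conditioned sample contributes a likelihood ratio of at least $\rho$. Hence every history $\omega$ of paths and samples over $t$ iterations satisfies

$$\mathbb P[\omega]\ge e^{-CN_F(t)}\,\mathbb Q[\omega].\tag{12}$$

*Step 3: the number of visits of $F$.* Truncate the Search Tree at $F$. Give each $u\in F$ the value $W'_u=-\lambda\mathcal S(u)\le W^A_u$, and put $W'=W^A$ at the other remaining nodes. The edges entering $F$ are drops of $W^A$. So $W'$ still obeys the maximum recursion, and it has the same drops as $W^A$.

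Under $\mathbb Q$, the internal nodes of the truncated tree use Thompson Sampling. Its leaves satisfy $\sigma^2\le C/(k+1)$ after $k$ visits, by Lemma 5(a) and (11). Hence the proofs of (5) and of Lemmas 7 and 8 apply to it. In particular, all its nodes are $\mathbb Q$-almost surely visited infinitely often.

Its leaves outside $F$ are not in $A$, and their own samples are unchanged. Lemma 5(c), (11) and Lemma 6(a) therefore give $\mu_v\to W'_v$ at all its nodes, $\mathbb Q$-almost surely. This has two consequences. Eventually the greedy path uses no drop, so it avoids $F$ and its end is suboptimal. Also, eventually every move along a drop is $\Delta/2$-exploratory.

By Lemma 8, each drop $v\to u$ thus satisfies, for large $t$,

$$N_u(t)\le B_u\big(C\log N_v(t)\big)+\Xi',\tag{13}$$

where $\Xi'$ is finite and does not depend on $t$. By Lemma 7, the right-hand side is eventually at most $(\log N_v(t))^2$. By induction along the path, a node with $j$ drops above it eventually has $N_v(t)\le(\log^{(j)}t)^3$.

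The parent of a node $u\in F$ has $h-1$ drops above it, and (11) gives $B_u(x)\le C\sqrt x$. A last application of (13) shows that, $\mathbb Q$-almost surely, $N_F(t)\le Cr_t$ for all large $t$, with a deterministic constant $C$.

*Step 4: conclusion.* The event

$$\big\{N_F(t)\le Cr_t\big\}\cap\big\{\widehat Z_s\notin\mathcal Z^*\text{ for all }t/4\le s\le t\big\}$$

depends only on the first $t$ iterations, and its $\mathbb Q$-probability tends to $1$. By (12), its $\mathbb P$-probability is at least $e^{-C'r_t}$ for large $t$. On this event,

$$\widehat Z_t\notin\mathcal Z^*,\qquad\mathrm{Err}>t/2,\qquad\mathrm{Reg}_t\ge\Delta(t-Cr_t).$$

Since $r_{2t}/r_t\to1$, all three lower bounds follow. $\square$
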